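# Persistent Misperception under Inertia: A Sharp Threshold at Three Quarters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaji, Kandori and Yamamoto show that a Bayesian who sets the regressor in a Gaussian regression $y=\alpha+\beta x+\varepsilon$ by a smooth, transversal rule almost surely fails to learn the slope. Their theorem assumes that the action under complete information does not depend on the average past action. We determine how far this assumption can be relaxed. Let $\rho$ be the derivative of the action with respect to that average at a complete-information steady state where the rule is transversal and has Lipschitz derivatives. Convergence to such steady states with $\rho\notin(3/4,1)$ has prior probability zero. If $3/4<\rho<1$, learning is complete with probability close to one from an open set of priors, and slope precision grows like $t^{2\rho-1}$. For the linear rule on $\mathbb R$ that puts weight $\rho\in[0,1)$ on the average action and $1-\rho$ on the posterior slope, with the two initially different, complete learning has positive probability exactly when $\rho>3/4$. If the prior slope variance is at most the unit noise variance, this probability is of order $(\rho-3/4)^{1/4}$ near the threshold.

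## 1 Introduction

An agent who wants to know the slope in
$$y_t=\alpha+\beta x_t+\varepsilon_t$$
has to try different values of $x_t$. Habits, adjustment costs and the wish to coordinate with others all pull today's choice toward past choices, so they seem to stand in the way of identification. If an agent without such inertia already fails to learn, can a more sluggish agent succeed?

Kaji, Kandori and Yamamoto (2026a), henceforth KKY, prove a strong failure result for a correctly specified Bayesian. If the action is a smooth function of the posterior and satisfies a transversality condition, complete learning has probability zero. Their companion paper (2026b) extends this to optimal forward-looking policies. Both global theorems use a further property. In the limit of complete information, the action must not depend on the average past action $\bar x_t$, although $\bar x_t$ is a coordinate of the posterior.

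We find the exact amount of dependence that the failure result tolerates. The leading example is
$$x_{t+1}=(1-\rho)b_t+\rho\bar x_t,\qquad 0\le\rho<1,\tag{1}$$
where $b_t$ is the posterior mean of the slope. This is the myopic choice of KKY's advertiser when departures from past practice are costly. The rule is linear and transversal, and its only steady action under complete information is the optimal one, $\beta$.

Suppose that $b_0\ne\bar x_0$. If $\rho\le3/4$, the advertiser almost surely ends up with a wrong slope. If $\rho>3/4$, it learns the truth with positive probability, whatever the truth is.

The same threshold governs nonlinear rules. We define $\rho$ as a derivative at a complete-information steady state, and assume that the rule has Lipschitz derivatives and is transversal there. Theorem 3 excludes complete learning at such steady states unless $3/4<\rho<1$. It includes the boundary case $\rho=3/4$, and at $\rho=0$ it gives a shorter proof of the interior case of KKY's global theorem. Theorem 5 shows that no value in $(3/4,1)$ can be excluded. Theorem 6 finds the critical exponent for rule (1) when the prior slope variance is at most one.

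The number $3/4$ comes from two competing rates. If $b_t$ in (1) were replaced by a fixed target, the action would approach that target at the rate $t^{-(1-\rho)}$. This slow approach is an experiment, and it identifies the slope whenever $\rho\ge1/2$. For $\rho>1/2$ it leaves an estimation error of order $t^{-(\rho-1/2)}$. The actual agent aims at its estimate, so the experiment survives only if the estimation error is smaller than the distance still to be covered. That requires $\rho-1/2>1-\rho$.

Incomplete learning with positive probability under certainty equivalence goes back to Lai and Robbins (1982); see also den Boer and Zwart (2014) and Keskin and Zeevi (2018). Slow convergence under decreasing gains, and the associated threshold $1/2$, are familiar from stochastic approximation and adaptive learning (Lai and Robbins, 1979; Marcet and Sargent, 1995). Christopeit and Massmann (2018) study regression on such slowly converging regressors. The threshold $3/4$ appears when the estimated slope feeds back into the target.

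Our exclusion proof borrows two devices from KKY: a shifted action gap and the contraction of its fractional moments. We add a change of measure that gives a uniform chance of trapping when slope precision is at most of order $\sqrt t$. Our learning proof uses the mixture martingale of Robbins (1970), which is also behind the confidence sets of Abbasi-Yadkori, Pál and Szepesvári (2011).

Section 2 sets out the model and three examples. Section 3 states the results and explains them. The proofs are in the appendices.

## 2 Model

At each date $t\ge1$, the agent picks $x_t$ from a closed interval $X$ with nonempty interior, possibly all of $\mathbb R$. It then sees $y_t=\alpha+\beta x_t+\varepsilon_t$. The shocks are i.i.d. $N(0,1)$ and independent of $\vartheta=(\alpha,\beta)$. Throughout, a *prior* $\mu$ is a nondegenerate Gaussian law for $\vartheta$.

### 2.1 Posterior beliefs

We use KKY's coordinates. The posterior has mean $(a_t,b_t)$ and covariance
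$$\begin{pmatrix}u_t+\bar x_t^2w_t&-\bar x_tw_t\\-\bar x_tw_t&w_t\end{pmatrix}.$$
The *state* is $s_t=(a_t,b_t,u_t,\bar x_t,w_t)$. A point of $\mathbb R^5$ is *feasible* if $u,w>0$.

Put $A_t=1/u_t$ and $\kappa_t=A_t/(A_t+1)$. The *slope precision* is $V_t=1/w_t$, and the *action gap* is $D_t=x_{t+1}-\bar x_t$. Bayes' rule gives
$$A_{t+1}=A_t+1,\qquad \bar x_{t+1}=\bar x_t+u_{t+1}D_t,\qquad V_{t+1}=V_t+\kappa_tD_t^2.\tag{2}$$
Thus $\bar x_t$ averages the past actions, with the prior counted as $A_0$ plays of $\bar x_0$.

Let $\sigma_t^2=1+u_t+w_tD_t^2$ and $\eta_{t+1}=(y_{t+1}-a_t-b_tx_{t+1})/\sigma_t$. Then $V_{t+1}=\kappa_t\sigma_t^2V_t$, and
$$a_{t+1}-a_t=\frac{u_t-\bar x_tw_tD_t}{\sigma_t}\eta_{t+1},\qquad b_{t+1}-b_t=\frac{w_tD_t}{\sigma_t}\eta_{t+1},\qquad w_t-w_{t+1}=\frac{w_t^2D_t^2}{\sigma_t^2}.\tag{3}$$

### 2.2 Decision rules and inertia

A *rule* is a Borel map $\psi$ from feasible states to $X$, and $x_{t+1}=\psi(s_t)$. We write $P_\vartheta$ for the law at a fixed truth and $P$ for the law when $\vartheta\sim\mu$. Let $\mathcal F_t=\sigma(y_1,\dots,y_t)$. Under $P$, each $\eta_{t+1}$ is standard normal and independent of $\mathcal F_t$, so $(s_t)$ is a Markov chain.

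**Definition 1 (Regular rest point).** A point $z=(a,b,0,x,0)$ is a *regular rest point over* $(a,b)$ if $\psi$ has a $C^1$ extension with Lipschitz first derivatives to a neighborhood of $z$ in $\mathbb R^5$, again denoted $\psi$, and
$$\psi(z)=x,\qquad \gamma(z):=\psi_b(z)-x\psi_a(z)\ne0.$$
Its *inertia coefficient* is $\rho(z)=\psi_{\bar x}(z)$.

These derivatives do not depend on the extension. The condition $\gamma\ne0$ is KKY's transversality condition.

Definition 1 asks of the rule what KKY's local theorem (their Theorem 7) asks. Their global result (Theorems 5 and C.2) also requires the limiting action to be the same for all $\bar x\in X$, which forces $\rho=0$.

### 2.3 Examples

Let $\Pi_X$ denote projection onto $X$.

**Example 1 (Advertising with a habit).** A firm chooses $x\in\mathbb R$ and earns $y-x^2/2-\chi(x-\bar x_t)^2/2$, where $\chi\ge0$. Its myopic rule is (1) with $\rho=\chi/(1+\chi)$. The only rest point over $\vartheta$ has $x=\beta$. It is regular, with $\gamma=1-\rho$. The inequality $\rho>3/4$ reads $\chi>3$.

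**Example 2 (Coordination).** A continuum of agents observe the outcome of their aggregate action. Each puts weight $1-\rho$ on its squared distance from $\beta$ and weight $\rho$ on its squared distance from the aggregate, in the manner of Morris and Shin (2002). If they forecast the aggregate by $\bar x_t$, as in fictitious play, the aggregate follows (1).

**Example 3 (Pricing with a reference price).** A seller with zero cost chooses a price in a compact $X\subset(0,\infty)$. Demand is $y+\chi(\bar x_t-x)$, with $\chi>0$ known. For $b<0$, the myopic price is
$$\Pi_X\Big(\frac{a+\chi\bar x}{2(\chi-b)}\Big).$$
Suppose that $\beta<0$ and that $x^*=\alpha/(\chi-2\beta)$ is interior. Then $x^*$ gives the only rest point over $\vartheta$, and
$$\gamma=\frac{x^*}{2(\chi-\beta)}>0,\qquad \rho=\frac{\chi}{2(\chi-\beta)}\in(0,1/2).$$

### 2.4 Complete learning

We use the following result of KKY (Lemmas 3 and A.1), which does not need $X$ to be bounded.

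**Lemma 2.** *For every rule and prior, the following hold $P$-almost surely. The posterior means converge. If $V_\infty=\infty$, their limit is $\vartheta$. If $V_\infty<\infty$, the actions converge, and the law of $\beta$ given $\mathcal F_\infty$ is $N(b_\infty,1/V_\infty)$; in particular $b_\infty\ne\beta$.*

So under $P$, complete learning is the event $\{V_\infty=\infty\}$. Define
$$\mathcal W=\{V_\infty<\infty,\ b_t\to b_\infty\ne\beta\},\qquad \mathcal C=\{s_t\text{ converges to a regular rest point over }\vartheta\}.$$
On $\mathcal C$, write $s_\infty$ and $x_\infty$ for the limiting state and action.

## 3 Main Results

### 3.1 Failure of complete learning up to three quarters

The first theorem describes complete learning at a regular rest point. Its proof is in Appendix B.

**Theorem 3 (The threshold and the rate).** *For every rule and prior, $P$-almost surely on $\mathcal C$, the coefficient $\rho=\rho(s_\infty)$ satisfies*
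$$3/4<\rho<1,$$
*and there is a finite random $L\ne0$ such that*
$$t^{1-\rho}D_t\to L,\qquad t^{1-\rho}(x_t-x_\infty)\to-\frac{\rho L}{1-\rho},\qquad \frac{V_t}{t^{2\rho-1}}\to\frac{L^2}{2\rho-1}.$$

For compact action sets, convergence of the state follows from conditions on the rule.

**Corollary 4 (Failure of complete learning).** *Let $X$ be compact, and let $\Theta$ be a Borel set such that, for each $\vartheta\in\Theta$:*

*(a) for every $x\in X$, $\psi(s)$ has a limit $H(\vartheta,x)$ as feasible states $s$ approach $(\alpha,\beta,0,x,0)$;*

*(b) every solution of $H(\vartheta,x)=x$ gives a regular rest point.*

*Then, for every prior, $\mathcal C$ and $\{V_\infty=\infty\}$ coincide $P$-almost surely on $\{\vartheta\in\Theta\}$. If none of these rest points has $\rho\in(3/4,1)$, then $P(\mathcal W,\vartheta\in\Theta)=\mu(\Theta)$, and $P_\vartheta(\mathcal W)=1$ for Lebesgue-almost every $\vartheta\in\Theta$.*

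KKY's interior regular parameters satisfy (a) and (b) with $H(\vartheta,\cdot)$ constant. The corollary also covers the seller of Example 3, who falls outside their theorem.

Here is the idea, stated heuristically. Near a rest point,
$$D_{t+1}\approx\Big(1-\frac{1-\rho}{t}+\frac{\gamma}{V_t}\eta_{t+1}\Big)D_t.$$
The random factor needs about $V_t^2$ periods to change the gap by a fixed proportion. Suppose that $V_t$ is at most of order $\sqrt t$. Then $V_t^2$ periods pass before much more is learned, and with a probability bounded away from zero the noise shrinks the gap so far that it never recovers.

A path that learns cannot run this risk infinitely often, so it has $V_t/\sqrt t\to\infty$. On the other hand, the product of the random factors behaves like a positive martingale and stays bounded. This gives $D_t=O(t^{-(1-\rho)})$. The two conclusions are compatible only if $\rho>3/4$.

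### 3.2 Complete learning above three quarters

The next theorem shows that the excluded range cannot be enlarged. Its proof is in Appendix C.

**Theorem 5 (Learning through inertia).** *Let $\rho\in(3/4,1)$ and $\epsilon\in(0,1)$.*

*(i) Suppose that a rule has a regular rest point $z$ over $\vartheta^z$ with $\rho(z)=\rho$. Every neighborhood of $z$ contains the states of a nonempty open set of priors for which the following holds. There is a ball $\Theta$ around $\vartheta^z$ such that $\mu(\Theta)\ge1-\epsilon$ and $P_\vartheta(\mathcal C)\ge1-\epsilon$ for every $\vartheta\in\Theta$.*

*(ii) Under rule (1) on $X=\mathbb R$, $P_\vartheta(\mathcal C)>0$ for every truth $\vartheta$ and every prior with $b_0\ne\bar x_0$.*

*(iii) Fix any prior and any Lipschitz $h:\mathbb R^2\to X$. There is a rule that alternates between two actions for finitely many periods, then follows $\Pi_X\big((1-\rho)h(a,b)+\rho\bar x\big)$ forever, and satisfies*
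$$P\big(s_t\to(\alpha,\beta,0,h(\vartheta),0)\big)\ge1-\epsilon.$$

By the implicit function theorem, the hypothesis of (i) survives smooth perturbations of the rule that are small in $C^1$. So these examples are not knife-edge cases among rules that are smooth in the state. This does not conflict with KKY's genericity result, which concerns rules that are smooth in the covariance matrix. Such rules have $\rho=0$.

KKY's local theorem still applies at $z$, since it places no restriction on $\rho$. Priors that almost certainly get trapped therefore lie arbitrarily close to priors that almost certainly learn. The priors in (i) have an average action whose distance from the rest point is large compared with $A_0^{-1/4}$.

### 3.3 The probability of learning near the threshold

For the linear rule, the probability of learning vanishes at the threshold at an exact order. The proof is in Appendix D.

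**Theorem 6 (Critical exponent).** *Consider rule (1) on $X=\mathbb R$, and fix a prior with $b_0\ne\bar x_0$.*

*(i) For $\rho\in[0,1)$, $P(V_\infty=\infty)>0$ if and only if $\rho>3/4$.*

*(ii) Suppose also that $w_0\le1$. There are $c,C>0$, depending only on the prior, such that for all sufficiently small $\rho-3/4>0$,*
$$c\,(\rho-3/4)^{1/4}\le P(V_\infty=\infty)\le C\,(\rho-3/4)^{1/4}.$$

The exponent has a gambler's-ruin interpretation. The gap, divided by its deterministic decay, is a martingale. If it stays near a level $\ell$, the remaining noise in its logarithm has variance of order $\ell^{-4}/(\rho-3/4)$. So it must reach a level of order $(\rho-3/4)^{-1/4}$ to be safe, and it reaches level $\ell$ with probability of order $1/\ell$.

### 3.4 The cost of learning by a smooth rule

Let $X=\mathbb R$. The expected profit forgone by an advertiser with profit $y-x^2/2$, given its actions and the truth, is
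$$\mathrm{Reg}_T=\frac12\sum_{t\le T}(x_t-\beta)^2.$$
In the related pricing problem, Keskin and Zeevi (2014) prove a minimax lower bound of order $\sqrt T$. They match it up to a logarithm by forcing price dispersion. Learning at a regular rest point can approach the exponent $1/2$ but cannot attain it.

**Corollary 7 (Regret).** *For every rule and prior, $P$-almost surely on $\mathcal C\cup\{V_\infty<\infty\}$,*
$$\liminf_{T\to\infty}\frac{\log \mathrm{Reg}_T}{\log T}>\frac12.$$
*Conversely, fix a prior, $p\in(1/2,1)$ and $\epsilon\in(0,1)$. There is a rule, linear in the state for small $u$, under which with probability at least $1-\epsilon$ the event $\mathcal C$ occurs and $\mathrm{Reg}_T/T^p$ has a positive finite limit.*

The proof is in Appendix C.

## 4 Conclusion

Among smooth transversal rules, almost-sure misperception survives a weight of up to three quarters on the average past action. A weight strictly between three quarters and one makes adjustment slow enough to serve as an experiment that the agent's own estimation errors need not cancel.

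The exclusion result holds under the prior, and hence for almost every truth. It concerns deterministic rules with Lipschitz derivatives. We have not treated forward-looking agents with habits, and the critical exponent is proved only for the linear rule.

## Appendix A. Preliminaries

Probabilities refer to $P$ unless another law is named. We use the following standard fact (Durrett, 2019, Section 4.5, after localization).

**Lemma A.1 (Martingale sums).** *Let $(h_t)$ be adapted, and let $\xi_t$ be either $\eta_t$ or $\eta_t^2-1$. Almost surely, $\sum_{j<t}h_j\xi_{j+1}$ converges if $\sum_jh_j^2<\infty$, and is $o(\sum_{j<t}h_j^2)$ otherwise.*

Apply the lemma to $(1+t)^{-q}h_t$ for all rational $q$ and sum by parts. This gives the following on almost every path with $|h_t|\le t^{p+o(1)}$, where $p$ may depend on the path, for every $\delta>0$:

- If $p\ge-1/2$, the partial sums are $O(t^{p+1/2+\delta})$.
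- If $p<-1/2$, the series converges and its tails are $O(t^{p+1/2+\delta})$.

A *chart* is an open ball $\mathcal N\subset\mathbb R^5$, centered at a regular rest point, on which:

- the extension $\psi$ has bounded, Lipschitz first derivatives;
- $\gamma=\psi_b-\bar x\psi_a$ is bounded away from zero;
- $|\psi-\bar x|$, $|u|$ and $|w|$ are at most one.

Countably many charts cover the regular rest points. At feasible states of a chart, $1\le\sigma_t^2\le3$ and $\kappa_t\ge1/2$. In Appendices A and B, the positive constants $c,C$ depend only on the chart and may change from line to line.

For $s_t\in\mathcal N$, equations (2) and (3) give
$$|s_{t+1}-s_t|\le C(u_t+w_t|D_t|)(1+|\eta_{t+1}|).\tag{A.1}$$
Put
$$\lambda_t=1-\psi_{\bar x}(s_t),\qquad k_t=\gamma(s_t)w_t/\sigma_t,\qquad f_t=\psi_a(s_t)u_t/\sigma_t,$$
and set these to zero when $s_t\notin\mathcal N$. If $s_t,s_{t+1}\in\mathcal N$, Taylor's theorem for $\psi-\bar x$ yields
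$$D_{t+1}=(1-\lambda_tu_{t+1})D_t+(k_tD_t+f_t)\eta_{t+1}+R_{t+1},\tag{A.2}$$
where
$$|R_{t+1}|\le C(u_t^2+w_t^2D_t^2)(1+\eta_{t+1}^2).$$
The remainder includes the first-order terms in the increments of $u$ and $w$.

**Lemma A.2.** *The parameters over which there is a regular rest point with $\rho=1$ form a Lebesgue-null set.*

*Proof.* In a chart, let $F(a,b,x)=\psi(a,b,0,x,0)-x$. Transversality gives $(F_a,F_b)\ne0$, so $\{F=0\}$ is a $C^1$ surface. Its projection onto $(a,b)$ is critical exactly where $F_x=\rho-1=0$. By Sard's theorem, the critical values of a $C^1$ map between surfaces form a null set. Take the union over countably many charts. ∎

## Appendix B. Proof of the threshold theorem

### B.1 A uniform chance of being trapped

**Lemma B.1.** *Fix a chart $\mathcal N$ and $K\ge1$. There are $p,v_*>0$ with the following property. If a feasible $s_0\in\mathcal N$ satisfies*
$$w_0\le v_*,\qquad u_0\le Kw_0^2,\qquad D_0^2\le Kw_0,\tag{B.1}$$
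*then, with probability at least $p$, either the state leaves $\mathcal N$ or $V_\infty\le2V_0$.*

*Proof.* Write $v=w_0$ and $\nu=9/10$. We choose constants $M\ge1$, then $\Lambda\ge1$, and finally $v_*$. Constants $C_K$ depend only on the chart and $K$.

*The shifted gap.* The function $q=\psi_a/\gamma$ is bounded and Lipschitz on $\mathcal N$. Put $r_t=u_t/w_t$ and $Y_t=D_t+q(s_t)r_t$, so that $k_tD_t+f_t=k_tY_t$.

By (2), $r_{t+1}-r_t=u_{t+1}(\kappa_tD_t^2-r_t)$. Together with (A.1), this bounds the increment of $q(s_t)r_t$ by $Cu_t(|D_t|+r_t)(1+|\eta_{t+1}|)$. Since $|D_t|\le|Y_t|+Cr_t$, equation (A.2) gives, for $s_t,s_{t+1}\in\mathcal N$,
$$|Y_{t+1}|\le|1+k_t\eta_{t+1}|\,|Y_t|+C\big(u_t|Y_t|+w_t^2Y_t^2+u_t^2/w_t\big)(1+\eta_{t+1}^2).$$

Let $G_t=|Y_t|/\sqrt v$ if $s_t\in\mathcal N$, and $G_t=0$ otherwise. For small $v_*$, (B.1) implies $G_0\le2\sqrt K$. Let $\tau$ be the first date at which $s_t\notin\mathcal N$, or $w_t<v/2$, or $G_t>M$. For $t<\tau$, we have $cv\le|k_t|\le Cv$ and
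$$G_{t+1}\le(1+\zeta)G_t+Cu_t^2v^{-3/2}(1+\eta_{t+1}^2),\tag{B.2}$$
where
$$\zeta=|1+k_t\eta_{t+1}|-1+C(u_t+Mv^{5/2})(1+\eta_{t+1}^2).$$

*A change of measure.* The sign of $\gamma$ is constant on $\mathcal N$. Put $n=\lceil v^{-2}\rceil$. Let $Q$ be the law obtained by giving $\eta_1,\dots,\eta_n$ the mean $-\Lambda v\operatorname{sgn}\gamma$ and leaving the later innovations unchanged. Take $v_*$ so small that $\Lambda v\le1$ and $|k_t|\le1$.

For $t<\tau$, the inequality $|1+x|\le1+x+2|x|^3$ gives
$$E_Q[\zeta\mid\mathcal F_t]\le-c\Lambda v^2\mathbf 1_{\{t<n\}}+C(u_t+Mv^{5/2}).$$
Also $\zeta\ge|k_t|$ whenever $\eta_{t+1}\operatorname{sgn}\gamma\ge1$. The conditional $Q$-probability of this event is bounded below, so
$$E_Q[\min\{\zeta^2,1\}\mid\mathcal F_t]\ge cv^2.$$

Strict concavity gives $(1+x)^\nu\le1+\nu x-c\min\{x^2,1\}$ for all $x\ge-1$. Raise (B.2) to the power $\nu$, use subadditivity, and take $M\sqrt{v_*}$ small. For constants $c_1,C_1$ depending only on the chart, we obtain on $\{t<\tau\}$
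$$E_Q[G_{t+1}^\nu\mid\mathcal F_t]\le\big(1+d_t-c_1v^2(1+\Lambda\mathbf 1_{\{t<n\}})\big)G_t^\nu+F_t,\tag{B.3}$$
where
$$d_t=(C_1u_t-c_1v^2)^+,\qquad F_t=C_1(u_t^2v^{-3/2})^\nu.$$

Because $u_t\le\min\{Kv^2,1/t\}$, at most $Cv^{-2}$ of the $d_t$ are nonzero, and $\sum_td_t\le CK$. Moreover,
$$\sum_tF_t\le Cu_0^{4/5}v^{-27/20}\le C_Kv^{1/4}.$$

*Exit through the gap.* Dropping the negative term in (B.3) gives $\sup_tE_Q[G_{t\wedge\tau}^\nu]\le C_K$. This constant does not depend on $M$ or $\Lambda$. So we can fix $M$ such that
$$Q(\tau<\infty,\ G_\tau>M)\le1/4.$$

*Exit through precision.* Let $m_t=E_Q[G_t^\nu;\,t<\tau]$. Iterating (B.3),
$$m_t\le C_Ke^{-c_1v^2(t+\Lambda\min\{t,n\})}+C_K\sum_{j<t}F_je^{-c_1v^2(t-1-j)}.$$
Summing over $t$ gives $v^2\sum_tm_t\le C_K(\Lambda^{-1}+v^{1/4})$.

For $t<\tau$, we have $D_t^2\le2vM^2G_t^\nu+Cu_t^2/v^2$. Also $\sum_tu_t^2\le2Kv^2$. Hence
$$v\,E_Q\sum_{t<\tau}D_t^2\le C_KM^2(\Lambda^{-1}+v^{1/4}).$$
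Choose $\Lambda$ large and then $v_*$ small, so that the right side is at most $1/4$. By Markov's inequality and (2), with $Q$-probability at least $3/4$ we have $V_t\le2/v$ at all dates $t\le\tau$.

*Conclusion.* The event $E$ in the lemma therefore has $Q(E)\ge1/2$. By Cauchy–Schwarz,
$$P(E)\ge\frac{Q(E)^2}{E_P[(dQ/dP)^2]}\ge\tfrac14e^{-n\Lambda^2v^2}\ge\tfrac14e^{-2\Lambda^2}.\qquad∎$$

**Lemma B.2 (The square-root barrier).** *Almost surely on $\mathcal C$, $V_t/\sqrt t\to\infty$.*

*Proof.* It suffices to work on
$$E=\{s_t\in\mathcal N\text{ for all }t\ge N,\ V_\infty=\infty\}$$
for a fixed chart and a fixed $N$. If $t\ge N$ and $s_t\in\mathcal N$ satisfies (B.1), the Markov property gives $P(E\mid\mathcal F_t)\le1-p$. By Lévy's zero–one law, $P(E\mid\mathcal F_t)\to1$ almost surely on $E$. So on almost every path of $E$, for each integer $K$, the state satisfies (B.1) only finitely often.

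Suppose that such a path has $V_T\le m\sqrt T$ for some integer $m$ and infinitely many $T$. For each large such $T$, (2) gives a date $t\in[T/2,T)$ with $D_t^2\le6m/\sqrt T$. At that date $w_t\ge1/(m\sqrt T)$, so
$$D_t^2\le6m^2w_t,\qquad u_t\le2/T\le2m^2w_t^2.$$
Since $w_t\to0$, (B.1) holds infinitely often with $K=6m^2$. This is a contradiction. ∎

### B.2 Proof of Theorem 3

Fix a chart $\mathcal N$. When $s_t,s_{t+1}\in\mathcal N$, split the remainder of (A.2) in proportion to $w_t^2D_t^2$ and $u_t^2$. This gives $R_{t+1}=R'_{t+1}D_t+R''_{t+1}$, with
$$|R'_{t+1}|\le Cw_t^2|D_t|(1+\eta_{t+1}^2),\qquad |R''_{t+1}|\le Cu_t^2(1+\eta_{t+1}^2).$$
Set both parts to zero at other dates. Put
$$\zeta_{t+1}=-\lambda_tu_{t+1}+k_t\eta_{t+1}+R'_{t+1}.$$
Define a positive adapted process by $\Phi_0=1$ and
$$\Phi_{t+1}=\begin{cases}(1+\zeta_{t+1})\Phi_t&\text{if }|\zeta_{t+1}|\le1/2,\\ \Phi_t&\text{otherwise.}\end{cases}$$

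Work on almost every path of $\mathcal C\cap\{s_\infty\in\mathcal N\}$, and write $\lambda=1-\rho(s_\infty)=\lim_t\lambda_t$. Implicit constants may now depend on the path.

We have $|\eta_t|=O(\sqrt{\log t})$, and Lemma B.2 gives $w_t=o(t^{-1/2})$. Hence $|\zeta_{t+1}|\le t^{-1/2+o(1)}$. For large $t$,
$$\frac{D_{t+1}}{\Phi_{t+1}}=\frac{D_t}{\Phi_t}+\frac{f_t\eta_{t+1}+R''_{t+1}}{\Phi_{t+1}}.\tag{B.4}$$

*Step 1: the product.* Expanding the logarithm,
$$\log(1+\zeta_{t+1})=-\lambda_tu_{t+1}+k_t\eta_{t+1}-\tfrac12k_t^2\eta_{t+1}^2+R'_{t+1}+O(t^{-3/2+o(1)}).$$
The terms $R'_{t+1}$ are absolutely summable, because
$$2w_t^2|D_t|(1+\eta_{t+1}^2)\le w_t^{3/2}D_t^2+w_t^{5/2}(1+\eta_{t+1}^2)^2.$$
The first term on the right is at most $C(V_{t+1}-V_t)V_{t+1}^{-3/2}$, and the second is at most $t^{-5/4+o(1)}$. By Lemma A.1, $\sum_tk_t^2(\eta_{t+1}^2-1)$ converges. Therefore
$$\log\Phi_t=-\sum_{j<t}\lambda_ju_{j+1}+U_t+\text{a convergent sequence},\tag{B.5}$$
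where
$$U_t=\sum_{j<t}\big(k_j\eta_{j+1}-\tfrac12k_j^2\big).$$

By Lemma A.1 again, $U_t$ converges if $\sum_jk_j^2<\infty$ and tends to $-\infty$ otherwise. In both cases it is bounded above. Also $U_t=o(\log t)$, since $k_t^2=o(1/t)$. Thus $\Phi_t=t^{-\lambda+o(1)}$.

*Step 2: the exponent of the gap.* The increment in (B.4) equals
$$\frac{f_t}{\Phi_t}\eta_{t+1}+O(t^{\lambda-3/2+o(1)}),\qquad\text{with }\Big|\frac{f_t}{\Phi_t}\Big|\le t^{\lambda-1+o(1)}.$$
The consequences of Lemma A.1 give, for every $\delta>0$,
$$D_t/\Phi_t=L_0+O(t^{\lambda-1/2+\delta}).$$
Here $L_0$ is a finite limit if $\lambda<1/2$, and we take $L_0=0$ if $\lambda\ge1/2$.

If $L_0=0$, then $|D_t|\le t^{-1/2+o(1)}$ and $V_t\le t^{o(1)}$, contrary to Lemma B.2. Hence $\lambda<1/2$, $L_0\ne0$, and
$$|D_t|=t^{-\lambda+o(1)},\qquad V_t=t^{1-2\lambda+o(1)}.\tag{B.6}$$
Since $D_t\to0$, we have $\lambda\ge0$. The prior has a density, so Lemma A.2 gives $\lambda>0$ almost surely.

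*Step 3: the threshold, including its boundary.* By (2) and (B.6), $|\bar x_t-x_\infty|\le t^{-\lambda+o(1)}$. The coefficients of $\eta_{t+1}$ in (3) are at most $t^{-1/2-\lambda+o(1)}$ in absolute value. So the posterior means are also within $t^{-\lambda+o(1)}$ of their limits. It follows that $|s_t-s_\infty|$ and $|\lambda_t-\lambda|$ are $O(t^{-\lambda/2})$.

Consequently $\sum_{j<t}\lambda_ju_{j+1}-\lambda\log t$ converges. By (B.5),
$$t^\lambda e^{-U_t}D_t\ \text{ has a finite nonzero limit.}\tag{B.7}$$
As $U_t$ is bounded above, $D_t=O(t^{-\lambda})$ and $V_t=O(t^{1-2\lambda})$. Lemma B.2 now forces $\lambda<1/4$, that is, $\rho>3/4$.

*Step 4: the limits.* With $\lambda<1/4$, (B.6) gives $\sum_tk_t^2<\infty$. So $U_t$ converges, and (B.7) gives $t^\lambda D_t\to L\ne0$. Summing (2),
$$V_t\sim\frac{L^2t^{1-2\lambda}}{1-2\lambda},\qquad x_\infty-\bar x_t\sim\frac{L}{\lambda}t^{-\lambda}.$$
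The limit for the action follows from $x_{t+1}=\bar x_t+D_t$. A countable union over charts completes the proof. ∎

### B.3 Proof of Corollary 4

Take a path with $\vartheta\in\Theta$ and $V_\infty=\infty$. By Lemma 2, we may assume that $(a_t,b_t,u_t,w_t)\to(\alpha,\beta,0,0)$. The averages $\bar x_t$ are bounded, their increments vanish, and their limit points lie in $X$. So the limit points form an interval $I\subseteq X$.

Suppose that $x$ is interior to $I$. If $H(\vartheta,x)\ne x$, then for large $t$ the gap $D_t$ has a fixed sign whenever $\bar x_t$ is near $x$. The average can then cross $x$ in only one direction, which contradicts $x\in\operatorname{int}I$.

Thus $H(\vartheta,x)=x$ throughout the interior of $I$, and these rest points have $\rho=1$. By Lemma A.2, $I$ is almost surely a single point $x$. Then $x_{t+1}\to H(\vartheta,x)$, and averaging gives $H(\vartheta,x)=x$. So $\mathcal C$ occurs.

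The reverse inclusion holds by definition. The remaining claims follow from Theorem 3, Lemma 2 and Fubini's theorem, since $\mu$ has a positive density. ∎

## Appendix C. Proof of complete learning

### C.1 An escape lemma

Fix the truth $\vartheta$, and define the standardized squared error
$$\mathcal E(s)=A\big(\alpha-a+(\beta-b)\bar x\big)^2+V(\beta-b)^2,\qquad \mathcal E_t=\mathcal E(s_t).$$
The posterior density at the truth is $\pi_t=\sqrt{A_tV_t}\,e^{-\mathcal E_t/2}/(2\pi)$. By Bayes' rule, $\pi_t/\pi_{t+1}$ is the ratio of the predictive density of $y_{t+1}$ to its true density. This has two consequences. First,
$$\mathcal E_{t+1}=\mathcal E_t+\varepsilon_{t+1}^2-\eta_{t+1}^2.\tag{C.1}$$
Second, $\pi_0/\pi_t$ is a positive $P_\vartheta$-martingale with mean one. By the maximal inequality, for each $m>0$, with $P_\vartheta$-probability at least $1-e^{-m/2}$,
$$\mathcal E_t\le\mathcal E_0+\log\frac{A_tV_t}{A_0V_0}+m\qquad\text{for all }t.\tag{C.2}$$

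**Lemma C.1.** *Fix $\lambda,\omega>0$ such that $\lambda_\pm=\lambda\pm2\omega$ both lie in $(0,1/4)$. Fix $B\ge1$ and $c\in(0,\lambda_-^2/2]$. There are $\delta,N_*>0$, depending only on these numbers, with the following property.*

*Let $x^*\in\mathbb R$ and $r\in(0,\infty]$, and write $\Delta=\bar x-x^*$ and $N=A_0\Delta_0^4$. Suppose that*
$$A_0\ge1,\qquad|\Delta_0|\le r,\qquad cA_0\Delta_0^2\le V_0\le r^2A_0,\qquad N\ge N_*,\qquad\mathcal E_0\le\delta N.\tag{C.3}$$
*Suppose also that*
$$|\psi(s)-\bar x+\lambda\Delta|\le\omega|\Delta|+B\sqrt{w(1+\mathcal E(s))}\tag{C.4}$$
*at every feasible state with $\bar x$ between $x^*$ and $\bar x_0$, $A\ge A_0$, $V\le r^2A$ and $w(1+\mathcal E(s))\le r^2$. Then*
$$P_\vartheta\big(s_t\to(\alpha,\beta,0,x^*,0)\big)\ge1-e^{-\delta N/2}.$$

*Proof.* Work on the event (C.2) with $m=\delta N$. We show by induction that $-D_t/\Delta_t\in[\lambda_-,\lambda_+]$ for all $t$.

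Suppose that this holds at all dates before $t$, and put $\varrho=A_t/A_0$. By (2), $\Delta_j$ keeps its sign and decreases in absolute value up to date $t$. Since $1-\lambda_+x\ge(1-x)^{\lambda_+}$ on $[0,1]$,
$$|\Delta_t|\ge|\Delta_0|\varrho^{-\lambda_+}.$$
Equations (2) and (C.3) also give
$$cA_t\Delta_t^2\le V_t\le V_0+t\Delta_0^2\le\min\{r^2A_t,\ \varrho V_0/c\}.$$
In particular, $V_t\Delta_t^2\ge cN\varrho^{1-4\lambda_+}$. By (C.2),
$$\frac{w_t(1+\mathcal E_t)}{\Delta_t^2}\le\frac{1+2\delta N+\log(1/c)+2\log\varrho}{cN\varrho^{1-4\lambda_+}}.$$

Because $\lambda_+<1/4$, a small $\delta$ and a large $N_*$ make the right side at most $(\omega/B)^2$ for all $\varrho\ge1$. Then (C.4) applies at $s_t$ and gives $|D_t+\lambda\Delta_t|\le2\omega|\Delta_t|$. This closes the induction.

Since $\lambda_->0$, we get $\Delta_t\to0$. The bounds above show that $V_t$ is at least of order $t^{1-2\lambda_+}$ and that $\mathcal E_t=O(\log t)$. Hence $w_t\to0$ and $(a_t,b_t)\to\vartheta$. ∎

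### C.2 Proof of Theorem 5

Take $\lambda=1-\rho$, and fix $\omega$ as in Lemma C.1.

*Part (i).* Let $x^z$ be the action at $z$. Choose a chart centered at $z$, inside the given neighborhood, on which $|\psi_{\bar x}-\rho|\le\omega$. Since $\rho\ne1$, the implicit function theorem gives a regular rest point with action $x^*(\vartheta)$ over every $\vartheta$ near $\vartheta^z$, and $x^*(\cdot)$ is continuous.

Take a small $r\in(0,1)$. Let $\Theta$ be a ball of radius $d\le r$ around $\vartheta^z$ on which $|x^*(\vartheta)-x^z|<r/8$. Consider the open set of priors with
$$|(a_0,b_0)-\vartheta^z|<\frac d2,\qquad\Big|\bar x_0-x^z-\frac r2\Big|<\frac r8,\qquad\frac{r^2}4<\frac{V_0}{A_0}<r^2,\qquad A_0>\bar A.$$
For $\vartheta\in\Theta$, we then have $r/4<\Delta_0<r$.

The states at which (C.4) is required have $u\le w$. So they satisfy
$$|(a,b)-\vartheta|+u+w\le C\sqrt{w(1+\mathcal E)}\le Cr,$$
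and they lie in the chart if $r$ is small. The mean value theorem gives (C.4), with $B$ independent of $\vartheta$ and the prior.

Take $c=\lambda_-^2/2$. We have $N\ge A_0(r/4)^4$ and $\mathcal E_0\le CA_0d^2$. So (C.3) holds if $d$ is small and $\bar A$ is large. As $\bar A\to\infty$, both $e^{-\delta N/2}$ and $1-\mu(\Theta)$ tend to zero uniformly, and the prior states lie in the chart. Lemma C.1 gives the claim.

*Part (ii).* Take $x^*=\beta$. Then $\psi(s)-\bar x+\lambda\Delta=\lambda(b-\beta)$, so (C.4) holds with $B=1$ and $r=\infty$.

Condition on $\varepsilon_1=\ell$ and $|\varepsilon_2|\le1$, with $\ell$ large. Since $D_0\ne0$, (3) shows that $|b_1|$ is of exact order $\ell$. The values $\bar x_1$ and $V_1$ do not depend on $\ell$. Hence $|D_1|$ and $|\Delta_2|$ are of exact order $\ell$, and $V_2$ is of exact order $\ell^2$.

By (C.1), $\mathcal E_2\le\mathcal E_0+\ell^2+1$, whereas $A_2\Delta_2^4$ is of exact order $\ell^4$. So for a fixed small $c$ and all large $\ell$, the state $s_2$ satisfies (C.3). These shocks have positive probability, and Lemma C.1 applies from date 2.

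*Part (iii).* Choose $x^\circ\in\operatorname{int}X$ with $\mu(h(\vartheta)=x^\circ)=0$, and $d>0$ with $x^\circ\pm d\in X$. Alternate between these two actions for $T$ periods. This defines a rule, since for the given prior $u_t$ determines the date.

As $T\to\infty$, we have $\bar x_T\to x^\circ$ and $V_T/A_T\to d^2$. Under $P$, $\mathcal E_T$ is chi-squared with two degrees of freedom.

Put $x^*=h(\vartheta)$. Choose $r\ge2d$ such that $|x^*-x^\circ|\le r/2$ with probability at least $1-\epsilon/2$, and restrict attention to that event. For large $T$, the projection is inactive at the states in (C.4), because both $\bar x$ and $h(a,b)$ lie in $X$. At these states $\bar x$ is bounded and $u\le r^2w$. Thus
$$|\psi(s)-\bar x+\lambda\Delta|=\lambda|h(a,b)-h(\vartheta)|\le B\sqrt{w\mathcal E(s)}$$
for a deterministic $B$.

Take $c=\min\{\lambda_-^2/2,\ d^2/(2r^2)\}$. Since $A_T\Delta_T^4\to\infty$ almost surely, the state $s_T$ satisfies (C.3) with conditional probability tending to one. Apply Lemma C.1 given $\vartheta$ and $\mathcal F_T$, and take $T$ large. ∎

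### C.3 Proof of Corollary 7

Induction on (2) gives
$$V_T+A_T(\bar x_T-\beta)^2=V_0+A_0(\bar x_0-\beta)^2+2\,\mathrm{Reg}_T.$$
So on $\mathcal C$, Theorem 3 bounds the lower limit below by $2\rho-1>1/2$.

On $\{V_\infty<\infty\}$, the limiting action is $\mathcal F_\infty$-measurable, while $\beta$ has a continuous conditional law by Lemma 2. The two differ almost surely, and regret grows linearly.

For the converse, apply Theorem 5(iii) with $h(a,b)=b$ and $\rho=(1+p)/2$. Then square and sum the asymptotic formula for $x_t-x_\infty$ in Theorem 3. ∎

## Appendix D. Proof of the critical exponent

Write $\lambda=1-\rho$. Under rule (1), $D_t=\lambda(b_t-\bar x_t)$.

*Part (i) of Theorem 6.* Almost surely on $\{V_\infty=\infty\}$, we have $b_t\to\beta$. The recursion
$$\bar x_{t+1}=(1-\lambda u_{t+1})\bar x_t+\lambda u_{t+1}b_t$$
then gives $\bar x_t\to\beta$, so $\mathcal C$ occurs. The claim follows from Theorems 3 and 5(ii).

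For part (ii), put $d=\rho-3/4\in(0,1/8)$. Constants $c,C$ now depend only on the prior, and not on $d$.

*Step 1: the gap martingale.* Define
$$g_t=\frac{w_t}{\sigma_t}=\sqrt{\kappa_tw_tw_{t+1}},\qquad p_t=\prod_{j=1}^t(1-\lambda u_j),\qquad Z_t=\frac{D_t}{p_t},\qquad k_t=\frac{\lambda g_t}{1-\lambda u_{t+1}}.$$
Equations (2) and (3) give the exact recursion
$$Z_{t+1}=(1+k_t\eta_{t+1})Z_t.$$
We have $c\le|Z_0|\le C$ and $c\le p_t(1+t)^\lambda\le C$. Since $w_0\le1$, we also have $g_t/8\le k_t\le g_t/3\le1/3$.

The martingale $b_t$ is bounded in $L^2$, and $\bar x_t$ is a convex combination of $\bar x_0$ and past $b_j$ with deterministic weights. Hence $E[D_t^2]\le C$ and $E[Z_t^2]\le C(1+t)^{1/2}$.

For all real $x$,
$$\tfrac12\big(|1+x|^{1/2}+|1-x|^{1/2}\big)\le1-x^2/8+x^4/4.$$
For $|x|\le1$ this follows from the binomial series. For $|x|>1$, the left side is at most $|x|^{1/2}\le7/8+x^4/8$.

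Thus $E|1+k\eta|^{1/2}\le1-k^2/24$ for $0\le k\le1/3$. With $S_t=\sum_{j<t}k_j^2$,
$$|Z_t|^{1/2}e^{S_t/24}\text{ is a supermartingale},\qquad S_t\ge c\,t\,w_t^2.\tag{D.1}$$

*Step 2: a uniform first moment.* Let $B_t=\{V_t<t^{1/4}\}$. On $B_t$, $S_t\ge c\sqrt t$. So (D.1), followed by Hölder's inequality and the bound on $E[Z_t^2]$, gives
$$E[|Z_t|^{1/2};B_t]\le Ce^{-c\sqrt t},\qquad E[|Z_t|;B_t]\le Ce^{-c\sqrt t}.\tag{D.2}$$
Since $|1+x|\le1+x+2x^8$,
$$E|Z_{t+1}|-E|Z_t|\le CE[|Z_t|w_t^8]\le Ce^{-c\sqrt t}+C(1+t)^{-7/4}.$$
Therefore $\sup_tE|Z_t|\le C$.

*Step 3: a tail bound.* For $\ell>0$, let $\tau_\ell$ be the first date with $|Z_t|\ge\ell$. Doob's inequality gives $P(\tau_\ell<\infty)\le C/\ell$.

Let $\phi(x)=x^2$ for $|x|\le2\ell$, and $\phi(x)=4\ell|x|-4\ell^2$ otherwise. This function is convex and at most $4\ell|x|$. For $t<\tau_\ell$, the difference
$$\phi(Z_{t+1})-\phi(Z_t)-\phi'(Z_t)(Z_{t+1}-Z_t)$$
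equals $Z_t^2k_t^2\eta_{t+1}^2$ when $|\eta_{t+1}|\le1$. By convexity, it is nonnegative at every date. Hence
$$E\sum_{t<\tau_\ell}Z_t^2k_t^2\le C\sup_tE\phi(Z_t)\le C\ell.$$
For $J=\sum_tZ_t^4k_t^2$, it follows that
$$P(J\ge\ell^4)\le P(\tau_\ell<\infty)+P\Big(\sum_{t<\tau_\ell}Z_t^2k_t^2\ge\ell^2\Big)\le C/\ell.\tag{D.3}$$

*Step 4: the upper bound.* Put $T=\lceil e^{1/d}\rceil$. The inequality $\log x\le(x-1)/\sqrt x$ for $x\ge1$ gives $\log(V_{t+1}/V_t)\le g_tD_t^2$. By Cauchy–Schwarz,
$$\log\frac{V_T}{V_0}\le8\Big(J\sum_{t<T}p_t^4\Big)^{1/2}\le C\sqrt{J/d}.$$
Outside $B_T$, the left side is at least $1/(4d)-\log V_0$. For small $d$ this forces $J\ge c/d$. By (D.3), $P(B_T^c)\le Cd^{1/4}$.

On $B_T\cap\{V_\infty=\infty\}$, there is a date $t\ge T$ at which $B_t$ holds and $|Z_t|>1/t$. Otherwise, since $|D_t|\le|Z_t|$, induction would give $B_t$ and $V_{t+1}\le V_t+t^{-2}$ for all $t\ge T$, and $V_t$ would be bounded. By (D.2),
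$$P(B_T,\ V_\infty=\infty)\le C\sum_{t\ge T}t^{1/2}e^{-c\sqrt t}\le Cd.$$
Adding the two estimates proves the upper bound.

*Step 5: reaching a safe level.* Write $\pi=P(V_\infty=\infty)$. Put $\ell=Kd^{-1/4}$ and $\tau=\tau_\ell$, where the constant $K\ge1$ is chosen in Step 6. For small $d$, we have $\tau\ge1$.

On $\{V_\infty<\infty\}$, (D.1) implies $Z_t\to0$ almost surely. Letting $t\to\infty$ in $|Z_0|\le E|Z_{t\wedge\tau}|$ gives
$$|Z_0|\le E[|Z_\tau|;\tau<\infty]+\ell\pi\le2\ell P(\tau<\infty)+\ell\pi.\tag{D.4}$$
For the last inequality, note that before $\tau$ the next value of $Z$ is conditionally normal, with mean in $(-\ell,\ell)$ and standard deviation at most $\ell$. Given that a normal variable exceeds a level above its mean, its expected excess is at most its standard deviation. The same holds for the lower tail.

Let $\mathcal G=\{\tau<\infty,\ S_\tau\le48\log\ell\}$. By (D.1) and optional stopping,
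$$P(\tau<\infty)\le P(\mathcal G)+C\ell^{-5/2}.\tag{D.5}$$
On $\mathcal G$, (D.1) also gives $w_\tau\sqrt\tau\le C\sqrt{\log\ell}$.

*Step 6: staying there.* On $\mathcal G$, let $\tau'$ be the first date after $\tau$ with $|Z_t-Z_\tau|>|Z_\tau|/2$. For $\tau\le t<\tau'$, we have $D_t^2\ge c\ell^2t^{-2\lambda}$. We bound $\sum k_t^2$ over these dates in two parts.

- For $t<2\tau$, use $D_t^2\ge c\ell^2\tau^{-1/2}$ and $g_t^2D_t^2=w_t-w_{t+1}$. These dates contribute at most $Cw_\tau\sqrt\tau/\ell^2$.
- For $t\ge2\tau$, equation (2) gives $V_t\ge c\ell^2t^{1-2\lambda}$. These dates contribute at most $C\ell^{-4}\sum_{t\ge1}t^{-1-4d}$.

Thus
$$\sum_{\tau\le t<\tau'}k_t^2\le\frac{C\sqrt{\log\ell}}{\ell^2}+\frac C{K^4}\le\frac1{18},$$
if $K$ is large and $d$ is small.

The martingale $Z_t-Z_\tau$, stopped at $\tau'$, therefore has conditional second moment at most $(9/4)Z_\tau^2/18=Z_\tau^2/8$. Hence $P(\tau'<\infty\mid\mathcal F_\tau)\le1/2$ on $\mathcal G$.

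If $\tau'=\infty$, then $V_\infty=\infty$. So $P(\mathcal G)\le2\pi$. Substituting in (D.4) and (D.5) gives
$$c\le5\ell\pi+C\ell^{-3/2}.$$
For small $d$, this yields $\pi\ge c\,d^{1/4}$. ∎
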